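# UNIVERSALITY OF THE MAXIMAL DEPTH ESTIMATORS FOR REGRESSION AND MULTIVARIATE LOCATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

In fixed dimension, Tukey's median and the deepest regression fit have limits given by a max–min problem that involves the whole distribution of the data or of the design. We show that this dependence disappears to first order, for large classes of distributions without rotational symmetry, when $p\to\infty$ and $p/n\to0$. For every symmetric log-concave distribution, every Tukey median lies within $o_P(\sqrt{p/n})$ of the sample mean in Mahalanobis norm. For every log-concave design, with i.i.d. errors whose density is positive and continuous at the median, the deepest fit is equally close to the linear term of least absolute deviation regression. In both models the maximal depth is $\frac12-(\kappa+o_P(1))\sqrt{p/n}$, with the same explicit constant $\kappa\approx0.89$. Log-concavity can be replaced by concentration of quadratic forms, regularity of the projections and a numerical bound on their fourth moments. That bound cannot be omitted: a single covariate close to a rare indicator destroys the expansion.

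*Key words and phrases.* Asymptotic normality, half-space depth, log-concave distribution, regression depth, spin glass, universality.

## 1. Introduction.

The deepest point of Tukey (1975) and the deepest fit of Rousseeuw and Hubert (1999) are affine equivariant, robust versions of the median. Their sampling behavior is much harder to describe than that of the median. This paper determines it to first order when the dimension is large.

We start with the definitions. For observations $(x_i,y_i)$ with $w_i=(1,x_i')'\in R^p$, the regression depth, expressed as a fraction of the sample, is

$$D_n(\beta)=\frac12+\frac1{2n}\inf_{\|u\|=1}\sum_{i=1}^n\operatorname{sgn}(y_i-w_i'\beta)\operatorname{sgn}(w_i'u).\tag{1.1}$$

For observations $x_i\in R^p$, the half-space depth is

$$D_n(\theta)=\frac12+\frac1{2n}\inf_{\|u\|=1}\sum_{i=1}^n\operatorname{sgn}(u'(x_i-\theta)).\tag{1.2}$$

Under our assumptions, other conventions for ties change $D_n$ by $O(p/n)$, which will not matter.

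For fixed $p$, Bai and He (1999) described the limit of the maximizer of $D_n$ as the solution of a max–min problem for a Gaussian process on the sphere. Their work extends the planar results of He and Portnoy (1998) and Nolan (1999); see also Massé (2002). They point out that such limits are inconvenient for inference. The description also leaves open how accurate the estimators are compared with the mean or with least absolute deviation (LAD) regression.

For growing $p$, the published results known to us give orders of magnitude. Chen, Gao and Ren (2018) and Gao (2020) obtained the rate $\sqrt{p/n}$, also under contamination, and Minsker and Shen (2024) refined the bounds for elliptical laws. Minsker and Yao (2026) recover normality in fixed dimension by changing the estimator to a Tukey median of subsample means.

We show that the original estimators become linear when $p\to\infty$ and $p/n\to0$. For symmetric log-concave data, Tukey's median is the sample mean to first order. For log-concave designs and regular i.i.d. errors, the deepest fit has the linear term of LAD. The remainder is small in Euclidean norm, which yields normal limits for most coordinates, and for all coordinates in exchangeable models. In particular, Tukey's median does not adapt to the shape of the distribution. With independent Laplace coordinates its squared error is asymptotically twice that of the coordinatewise median. With uniform coordinates it is one third of it.

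The main difficulty is that depth is an infimum over *all* directions. Most projections of a high-dimensional vector are nearly normal [Sudakov (1978), Diaconis and Freedman (1984), Klartag (2007)], but the infimum may select exceptional ones. Universality results for empirical risk, such as those of Montanari and Saeed (2022), restrict the parameter to directions with normal projections. We cannot do so. Instead we prove that the exceptional behavior is carried by only $e^{o(p)}$ vectors. Each of these vectors indexes a spherical spin glass, and we compare the ground states of all these spin glasses with one reference model.

Several ingredients come from elsewhere. We use the ground state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). We also use the existence of many nearly orthogonal near-maximizers, a phenomenon studied by Chatterjee (2009) and proved in the form we need by Huang and Sellke (2023). Averaging over such points to gain concentration is an idea of Subag (2018). Our decomposition of directions uses the greedy argument of Frieze and Kannan (1999), and is related in spirit to the gradient complexity of Eldan (2018).

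Section 2 states the main theorem. Section 3 describes the projections of the data, and Section 4 solves the max–min problem to first order. Section 5 gives a design for which the expansion fails. The lemmas are proved in the Appendix.

## 2. Linear expansion of the maximal depth estimators.

Throughout, $p=p_n\to\infty$ and $p/n\to0$. We consider two models with i.i.d. observations.

In the *regression model*, $y_i=w_i'\beta_0+e_i$. The errors are independent of the design, have median zero, and have a fixed density $f$ that is positive and continuous at zero. We put $V=w$.

In the *location model*, the law of $x_i$ is symmetric about $\theta_0$. We put $V=x-\theta_0$.

By affine equivariance we assume $EVV'=I$. The law of $V$ depends on $n$. The constant $K$ and the function $\omega$, with $\omega(0+)=0$, do not. The following conditions are imposed for all unit vectors $u$.

(C1) $\sup E|V'MV-\operatorname{tr}M|=o(p)$, the supremum being over symmetric matrices $M$ of operator norm at most 1.

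(C2) $E\exp(|u'V|/K)\le2$ and $E(u'V)^4\le12$.

(C3) $P(|u'V|\le t)\le\omega(t)$ for $t>0$.

(C4) In the location model only, $u'V$ has a density $p_u$ with $p_u(0)\ge1/K$ and $|p_u(t)-p_u(0)|\le\omega(|t|)$ for $|t|\le1/K$.

Condition (C1) is the $L_1$ form of the condition under which Bai and Zhou (2008) proved the Marchenko–Pastur law.

**REMARK 2.1.** *The conditions hold whenever $x$ is log-concave*, and symmetric in the location model. Standardize $x$. Its Poincaré constant is $O(\log p)$ [Klartag (2023)], so $\operatorname{Var}(x'Mx)=O(p\log p)$, which gives (C1). Its projections are log-concave with unit variance. They therefore have uniformly exponential tails and bounded densities, and they satisfy (C4) when symmetric. Their fourth moments are at most 9 [Eitan (2021)].

The intercept does no harm. If $Y$ has mean 0, variance 1 and $EY^4\le9$, then
$$E(c+Y)^4\le c^4+6c^2+12|c|+9\le12(1+c^2)^2 .$$
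Also $P(|u_0+u_1'x|\le t)\le Ct^{2/3}$, by the density bound when $\|u_1\|\ge t^{1/3}$ and by Chebyshev's inequality otherwise.

Conditions (C1)–(C3) also hold for designs with independent standardized covariates that have uniformly exponential tails, uniformly bounded densities and kurtosis at most 9. Their projections have bounded densities by Rudelson and Vershynin (2015).

Call an estimator *nearly deepest* if its depth is at least $\sup D_n-o_P(\sqrt{p/n})$.

**THEOREM 2.1.** *Let $p\to\infty$ and $p/n\to0$, and assume* (C1)–(C4).

(i) *In the location model, every nearly deepest estimator satisfies*
$$\|\hat\theta_n-\bar x_n\|=o_P(\sqrt{p/n}).$$

(ii) *In the regression model, every nearly deepest estimator satisfies*
$$\Big\|\hat\beta_n-\beta_0-\frac1{2f(0)n}\sum_{i=1}^n\operatorname{sgn}(e_i)w_i\Big\|=o_P(\sqrt{p/n}).\tag{2.1}$$

(iii) *In both models,*
$$\sup D_n=\tfrac12-(\kappa+o_P(1))\sqrt{p/n},$$
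*where $\kappa=Q_0/\sqrt{2\pi}\approx0.89$ and $Q_0$ is given in Lemma 4.3.*

The sum in (2.1) is the linear term in the Bahadur representation of LAD. No uniqueness of the maximizer is needed. The conclusions survive the arbitrary replacement of $o(\sqrt{np})$ observations, since this changes $D_n$ by $o(\sqrt{p/n})$; here $\bar x_n$ and the sum in (2.1) refer to the clean sample. We obtain no rate for the remainders.

**COROLLARY 2.1.** *Under the conditions of Theorem 2.1, let $T$ be $\sqrt n(\hat\theta_n-\theta_0)$ or $2f(0)\sqrt n(\hat\beta_n-\beta_0)$. Then $\|T\|^2/p\to1$ in probability and, in any orthonormal basis,*
$$\frac1p\sum_{j=1}^p\sup_t|P(T_j\le t)-\Phi(t)|\to0 .$$
*If the coordinates of the standardized $x$ are exchangeable and the estimator is permutation equivariant, then each location or slope coordinate of $T$ is asymptotically $N(0,1)$.*

To see this, put $X=\operatorname{sgn}(e)w$ or $X=x-\theta_0$, and $Z=n^{-1/2}\sum X_i$. The theorem says that $\|T-Z\|^2=o_P(p)$, so only $o_P(p)$ coordinates of $T-Z$ exceed a given $\varepsilon$. The coordinates of $Z$ obey the Berry–Esseen bound, and $\operatorname{Var}\|Z\|^2\le2p+12p^2/n$.

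The vector $X$ lets us treat the two models together. It is symmetric, has identity covariance and satisfies (C1)–(C3). Define
$$\mu(u)=E\{X\operatorname{sgn}(u'X)\},\qquad g_u(X)=\operatorname{sgn}(u'X)-\lambda(u)'X,$$
where $\lambda(u)=\mu(u)$ for regression and $\lambda(u)=2p_u(0)u$ for location. Introduce a local parameter $s$ by setting $\sqrt n(\theta-\theta_0)$, or $2f(0)\sqrt n(\beta-\beta_0)$, equal to $Z+\sqrt p\,s$. With $\mathbb G_n$ the empirical process, let
$$\Gamma_n(s)=\sup_{\|u\|=1}\{p^{-1/2}\mathbb G_ng_u-\lambda(u)'s\}.$$
This function is convex, and its Lipschitz constant is bounded.

**LEMMA 2.1.** *Assume* (C1)–(C4), *except possibly the fourth moment bound.*

(i) *Nearly deepest estimators have $\|s\|=O_P(1)$.*

(ii) *Uniformly on bounded sets of $s$, $D_n=\frac12-\frac12\sqrt{p/n}\,\{\Gamma_n(s)+o_P(1)\}$.*

(iii) *As $n\to\infty$ and then $\varepsilon\to0$, $p^{-1/2}E\sup_{\|u-v\|\le\varepsilon}|\mathbb G_n(g_u-g_v)|\to0$.*

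It remains to show that $\Gamma_n$ is minimized near zero, with minimum near $2\kappa$.

## 3. Projections of the data.

Let $\chi(a)=E\cos(a'X)$ be the characteristic function of $X$, and put
$$R(a)=\nabla\chi(a)+a\chi(a).$$
The field $R$ vanishes identically for normal data. Under (C1) it need not be small. We shall see, however, that its range over a fixed ball can be covered at any fixed scale by $e^{o(p)}$ balls. This gives the following structure.

**LEMMA 3.1.** *Assume* (C1). *There are sequences $L_p\to\infty$ and $\delta_p\to0$, and a subset $\mathcal M$ of the open unit ball with $\log|\mathcal M|=o(p)$, with the following properties. Call a unit vector $z$ diffuse if $|z'R(a)|\le\delta_p$ whenever $\|a\|\le L_p$.*

(i) *Every unit vector is within $o(1)$ of a vector $m+\rho z$, where $m\in\mathcal M$, $\rho=(1-\|m\|^2)^{1/2}$, and $z$ is diffuse and orthogonal to $m$.*

(ii) *A uniformly distributed unit vector of a hyperplane is diffuse with probability $1-o(1)$, uniformly over hyperplanes.*

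(iii) *Let $z,\tilde z$ be diffuse, and let $b,\tilde b$ be vectors of norm at most 1 orthogonal to both. Then $(z'X,\tilde z'X)$ is asymptotically standard bivariate normal with correlation $z'\tilde z$, and asymptotically independent of $(b'X,\tilde b'X)$.*

For any $m$ with $\|m\|<1$, the vectors $m+\rho z$ with $z$ diffuse and orthogonal to $m$ form the *band* of $m$. On a band, the distribution of $X$ enters only through the variable $Y=m'X/\rho$. Put
$$c_m=\sqrt{2/\pi}\;Ee^{-Y^2/2},\qquad\mu_m=E\{X(2\Phi(Y)-1)\}.$$
Let $\lambda_m=\mu_m$ for regression and $\lambda_m=c_mm/\rho$ for location. Finally put $h_m=2\Phi(Y)-1-\lambda_m'X$ and

$$\xi_Y(q)=\int_0^q\Big\{\frac{Ee^{-Y^2/(1+t)}}{\sqrt{1-t^2}}-\big(Ee^{-Y^2/2}\big)^2\Big\}dt.\tag{3.1}$$

**LEMMA 3.2.** *Under the conditions of Lemma 2.1, uniformly over $m$ and over $u=m+\rho z$ and $\tilde u=m+\rho\tilde z$ in its band,*
$$\lambda(u)=\lambda_m+c_mz+o(1),\qquad Eg_ug_{\tilde u}=Eh_m^2+\frac2\pi\xi_Y(z'\tilde z)+o(1).$$
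*The function $\xi_Y$ is a power series with nonnegative coefficients, and $\xi_Y'(0)=\operatorname{Var}(e^{-Y^2/2})$.*

For $m=0$ we obtain $\xi_0(q)=\arcsin q-q$. This series has no linear term, which is the reason that the minimizer of $\Gamma_n$ stays near zero.

## 4. The max–min problem.

We first pass to the centered Gaussian process $\mathbb G$ with the same covariance as $\mathbb G_n$.

**LEMMA 4.1.** *Let $\{g_{jk}\}$ be at most $e^{Cp}$ centered functions of $X$ with $E\exp(|g_{jk}|/C)\le2$. For every bounded function $\varphi$ with three bounded derivatives,*
$$E\varphi\big(p^{-1/2}\min_j\max_k\mathbb G_ng_{jk}\big)-E\varphi\big(p^{-1/2}\min_j\max_k\mathbb Gg_{jk}\big)\to0 .$$

Let $\Xi$ be the set of power series $\xi$ with nonnegative coefficients such that $\xi(0)=0$ and $\xi(1)-\xi(q)\le4\arccos q$ on $[0,1]$. We give it the $\ell_1$ norm of the coefficients. Let $H_\xi$ be the centered Gaussian field on the unit sphere of $R^p$ with covariance $\xi(z'\tilde z)$.

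Let $\mathcal A$ be the set of continuous, concave, nonincreasing functions $A$ on $[0,1]$ that are positive on $[0,1)$. Define the measure $\nu_A$ on $(0,1]$ by $\nu_A((q,1])=A(q)$ for $q<1$. Put
$$Q(\xi,A)=\frac12\Big\{\xi'(0)A(0)+\int_0^1\Big(\xi''A+\frac1A\Big)dq\Big\}=\frac12\Big\{\int\xi'\,d\nu_A+\int_0^1\frac{dq}A\Big\}$$
and $Q(\xi)=\inf_{A\in\mathcal A}Q(\xi,A)$. Since $A(q)\ge A(0)(1-q)$,

$$A(0)\xi(1)\le\int\xi'\,d\nu_A.\tag{4.1}$$

We use three known results.

(P1) For polynomial $\xi$, $p^{-1/2}E\max H_\xi\to Q(\xi)$ [Chen and Sen (2017), Jagannath and Tobasco (2017); see Theorem 2.1 of Huang and Sellke (2023)].

(P2) Suppose also that $\xi'(0)=0$, and fix $k$ and $\varepsilon>0$. With probability tending to 1 there are unit vectors $z_1,\dots,z_k$ with $|z_i'z_j|\le\varepsilon$ for $i\ne j$ and $H_\xi(z_j)\ge\sqrt p\,(Q(\xi)-\varepsilon)$ [Huang and Sellke (2023), Corollary 1.7].

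(P3) If the variances of the increments of two centered Gaussian vectors of length $N$ differ by at most $\gamma$, then their expected maxima differ by at most $\sqrt{\gamma\log N}$ [Chatterjee (2005)].

**LEMMA 4.2.** (i) *$Q$ is continuous on $\Xi$, and* (P1) *holds uniformly on $\Xi$.*

(ii) *Fix $k$ and $\varepsilon>0$. For a unit vector $v$, let $\mathcal T_v$ be the set of $k$-tuples of diffuse vectors orthogonal to $v$ with $|z_i'z_j|\le\varepsilon$ for $i\neq j$. Uniformly in $v$ and $\xi\in\Xi$,*
$$p^{-1/2}E\sup_{\mathcal T_v}\frac1k\sum_{j=1}^kH_\xi(z_j)\ge Q(\xi-\xi'(0)q)-o(1).$$

The variational problem for $\xi_0$ can be solved explicitly. Put
$$B(t)=\xi_0''(t)^{-1/2}=t^{-1/2}(1-t^2)^{3/4},\qquad\Lambda(t)=\frac t{\xi_0'(t)B(t)},\qquad\sigma(t)=\frac{\Lambda(t)-B(t)}t .$$

**LEMMA 4.3.** *The equation*

$$\log(\Lambda/B)-1+B/\Lambda=\sigma^2\xi_0(t)\tag{4.2}$$

*has a root $t\in(0.950,0.951)$. At this root write $\Lambda=\Lambda(t)$ and $\sigma=\sigma(t)$. Let $A_*(q)=\Lambda-\sigma q$ on $[0,t]$ and $A_*=B$ on $[t,1]$. Then $A_*\in\mathcal A$, and*
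$$Q_0:=Q(\xi_0)=\int_0^1\frac{dq}{A_*}=\int\xi_0'\,d\nu_{A_*}.$$
*For every $A\in\mathcal A$,*

$$Q(\xi_0,A)\ge Q_0+\frac12\int_0^1\frac{(A-A_*)^2}{AA_*^2}\,dq.\tag{4.3}$$

*Moreover $\frac{11}{12}\Lambda<Q_0<\Lambda$.*

Numerically, $Q_0\approx2.230$ and $\Lambda\approx2.412$. The inequality $\frac{11}{12}\Lambda<Q_0$ is the source of the constant in (C2). The inequality $Q_0<\Lambda$ produces the example of Section 5.

**LEMMA 4.4.** (i) *Let $U=1-e^{-Y^2/2}$. If $EU^2\le12(EU)^2$, then $Q(\xi_Y)\le Q_0$. For any $C$, the bound $EY^4\le C(EY^2)^2$ implies $EU^2\le C(EU)^2$.*

(ii) *$Q(\xi_Y-\xi_Y'(0)q)\ge(1-3EY^2)Q_0$.*

**PROOF OF THEOREM 2.1.** Note that $2\kappa=\sqrt{2/\pi}\,Q_0$. We first show that

$$\Gamma_n(0)\le2\kappa+o_P(1).\tag{4.4}$$

Fix $\varepsilon>0$. By Lemma 3.1(i), the sphere has an $\varepsilon$-net of at most $(C/\varepsilon)^p$ points, each in the band of some $m\in\mathcal M$. By Lemmas 2.1(iii) and 4.1, it suffices to bound the maximum of $\mathbb Gg_u$ over this net.

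On the part of the net in one band, Lemma 3.2, (P3) and Lemma 4.2(i) bound the expected maximum by
$$\sqrt p\,\{\sqrt{2/\pi}\,Q(\xi_Y)+o(1)\},$$
uniformly in $m$. The variable $Y$ is a multiple of a projection of $X$, so $Q(\xi_Y)\le Q_0$ by (C2) and Lemma 4.4(i). There are $e^{o(p)}$ bands and the variances are bounded. Gaussian concentration and a union bound now give (4.4).

Next we show that there is $c>0$ such that, for every sufficiently small fixed $h>0$,

$$\inf_{\|s\|=h}\Gamma_n(s)\ge2\kappa+ch^2-o_P(1).\tag{4.5}$$

Let $r>0$ be small, and take $\varepsilon=r^6$ and $k=\lceil r^{-6}\rceil$. Below, $C$ does not depend on $r$. Let $\mathcal V$ be a $\frac12$-net of the sphere with at most $5^p$ points. For $v\in\mathcal V$ consider the band of $m=rv$. Since $|2\Phi(y)-1-\sqrt{2/\pi}\,y|\le|y|^3$, condition (C2) gives, in both models,

$$\|\lambda_m-\sqrt{2/\pi}\,rv\|\le Cr^3,\qquad Eh_m^2\le Cr^6,\qquad EY^2\le2r^2.\tag{4.6}$$

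For a tuple in $\mathcal T_v$, put $u_j=m+\rho z_j$ and $\bar g=k^{-1}\sum g_{u_j}$. By Lemma 3.2 and (4.6),
$$E\bar g^2\le C(r^6+k^{-1}+\varepsilon)+o(1)\le Cr^6+o(1).$$

By the modulus of continuity (A.2), $\mathcal T_v$ has a subset $\mathcal T_v^0$ of size $e^{O(p)}$ on which the bound of Lemma 4.2(ii) holds with a loss of at most $r^6$. Lemma 3.2, (P3) and Lemma 4.4(ii) then yield
$$p^{-1/2}E\max_{\mathcal T_v^0}\mathbb G\bar g\ge2\kappa-Cr^2-o(1),$$
uniformly in $v$.

The variances are $O(r^6)$, so each of these maxima falls more than $Cr^3\sqrt p$ below its mean with probability at most $10^{-p}$. A union bound over $\mathcal V$ and Lemma 4.1 give

$$\min_{v\in\mathcal V}\max_{\mathcal T_v^0}p^{-1/2}\mathbb G_n\bar g\ge2\kappa-Cr^2-o_P(1).\tag{4.7}$$

Given $s$ with $\|s\|=h$, choose $v\in\mathcal V$ with $-v's\ge7h/8$. Every tuple in $\mathcal T_v$ satisfies $\|k^{-1}\sum z_j\|^2\le2r^6$. Hence, by Lemma 3.2 and (4.6),
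$$-\frac1k\sum_j\lambda(u_j)'s\ge\frac78\sqrt{2/\pi}\,rh-Cr^3h-o(1)\ge\frac{rh}2$$
for small $r$ and large $n$. A supremum dominates an average, so (4.7) gives
$$\Gamma_n(s)\ge2\kappa-Cr^2+rh/2-o_P(1),$$
uniformly in $s$. The choice $r=h/(4C)$ proves (4.5).

By (4.4) and convexity, (4.5) extends to $\|s\|\ge h$. Lemma 2.1 therefore shows that a nearly deepest estimator has $\|s\|<h$ with probability tending to 1. This proves (i) and (ii). Finally, the Lipschitz property and (4.5), with $h\to0$, give $\Gamma_n(0)\to2\kappa$ in probability. Part (iii) follows. □

## 5. A design for which the expansion fails.

The constant 12 is not claimed to be optimal, but some bound of this kind is needed. Let $J$ be Bernoulli with mean $\alpha$, and let $S$ be uniform on $[-1,1]$. Let the first covariate $x_1$ be the standardized version of $J+\eta S$, and let the other $p-2$ covariates be standard normal. All these variables are independent. For fixed $\alpha,\eta\in(0,\frac12)$, this design satisfies every condition of Theorem 2.1(ii) except possibly the fourth moment bound.

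**THEOREM 5.1.** *There are $\alpha,\eta\in(0,\frac12)$ and $c>0$ with the following property. For this design, if $p\to\infty$ and $p/n\to0$, then for every nearly deepest estimator the left side of* (2.1) *exceeds $c\sqrt{p/n}/f(0)$ with probability tending to 1.*

**PROOF.** Write $X=(\operatorname{sgn}e,\ x_1\operatorname{sgn}e,\ G')'$, where $G$ is standard normal and independent of the first two coordinates. We take $m$ in the first two coordinates and $z$ in the others. The formulas of Lemma 3.2 are then exact, and $Y=\operatorname{sgn}(e)(b_0+b_1x_1)$, with $b=(b_0,b_1)$ ranging over $R^2$. Put $Q^*=\sup_bQ(\xi_Y)$.

We first choose $\alpha$ and $\eta$ so that $Q^*>Q_0$. Take $|Y|=\eta^{-1/2}|J+\eta S|$ and let $\eta\to0$. By (3.1),
$$\xi_Y\to(1-\alpha)(\xi_0+\alpha q),$$
so $Q(\xi_Y)\to\sqrt{1-\alpha}\,Q(\xi_0+\alpha q)$. Fix $\Lambda'\in(Q_0,\Lambda)$. If $A(0)\ge\Lambda'$, then $Q(\xi_0+\alpha q,A)\ge Q_0+\alpha\Lambda'/2$. If $A(0)<\Lambda'$, then $A<\Lambda'$ everywhere, and the integral in (4.3) is bounded away from zero. Thus, for small $\alpha$, the limit is at least
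$$\sqrt{1-\alpha}\,(Q_0+\alpha\Lambda'/2)>Q_0 .$$
We fix such an $\alpha$ and then a small $\eta$.

As $\|b\|\to\infty$ we have $\xi_Y\to0$. Hence $Q^*$ is attained on a nonempty compact set $\mathcal B$. With $U$ as in Lemma 4.4, we claim that

$$\operatorname{Cov}(U,J)>0\quad\text{on }\mathcal B.\tag{5.1}$$

Given $J$, the variable $b_0+b_1x_1$ is uniform or constant. Thus $E(Y^4|J)\le3E(Y^2|J)^2$, and so $E(U^2|J)\le3E(U|J)^2$. If (5.1) failed, we would have $E(U|J=1)\le E(U|J=0)$, and therefore
$$EU^2\le3E(U|J=0)^2\le3(1-\alpha)^{-2}(EU)^2\le12(EU)^2 .$$
By Lemma 4.4(i), this contradicts $Q^*>Q_0$.

Put $\psi=\alpha-J$ and $\zeta=(np)^{-1/2}\sum_i\psi_i(0,0,G_i')'$, so that $\|\zeta\|=O_P(1)$. For $0\le\tau\le1$, $\Gamma_n(\tau\zeta)$ is the supremum of $p^{-1/2}\mathbb G_n(g_u-\tau c_m\psi z'G)$. The added term affects only the first Hermite coefficient in $z'G$. It replaces $\xi_Y$ by a series $\xi_{Y,\tau}\in\Xi$ with the same coefficients except for the linear one, which becomes
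$$\operatorname{Var}(U)-2\tau(1-EU)\operatorname{Cov}(U,J)+\tau^2(1-EU)^2E\psi^2 .$$

By (5.1), for small $\tau$ this coefficient is reduced by at least a constant times $\tau$ on a neighborhood of $\mathcal B$. Reducing the linear coefficient by $\delta$ reduces $Q(\xi,A)$ by $\delta A(0)/2$, and $A(0)\ge1/(2Q(\xi,A))$. Outside this neighborhood, continuity keeps $Q(\xi_{Y,\tau})$ bounded away from $Q^*$ for small $\tau$. Hence
$$\sup_bQ(\xi_{Y,\tau})<Q^*$$
for some $\tau>0$.

The proof of (4.4), with $\mathcal M$ a fine net of the unit disc, gives
$$\Gamma_n(\tau\zeta)\le\sqrt{2/\pi}\,\sup_bQ(\xi_{Y,\tau})+o_P(1).$$
Lemmas 4.1 and 4.2(i), applied to a net of one band with $b\in\mathcal B$, give
$$\Gamma_n(0)\ge\sqrt{2/\pi}\,Q^*-o_P(1).$$
Thus $\Gamma_n(0)-\Gamma_n(\tau\zeta)$ is bounded below by a positive constant with probability tending to 1. Since $\Gamma_n$ is 1-Lipschitz, Lemma 2.1 shows that the local parameter of a nearly deepest estimator is bounded away from zero. □

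## APPENDIX

**PROOF OF LEMMA 2.1.** Take the true parameter to be zero. We use the local maximal inequality for VC classes; see, for example, Giné and Koltchinskii (2006). Consider functions bounded by 2, each obtained by a fixed rule from a bounded number of half-space indicators in $R^{p+1}$. If their $L_2$ norms are at most $\varsigma\in[\sqrt{p/n},2]$, then

$$E\sup_g|\mathbb G_ng|\le C\sqrt p\,\varsigma\log(4/\varsigma).\tag{A.1}$$

With $\varsigma=2$, this shows that $D_n$ is uniformly within $O_P(\sqrt{p/n})$ of the population depth. The population depth equals $\frac12$ at zero. Taking $u$ along the parameter $b$ shows that it is at most $\frac12-c\min(\|b\|,1)$. This uses (C4) for location, and (C3) and $f(0)>0$ for regression. Since $\|Z\|=O_P(\sqrt p)$, part (i) follows.

Moving the parameter from zero by $O(\sqrt{p/n})$ changes a summand of (1.1) or (1.2) with probability $o(1)$, uniformly in $u$. By (A.1), the empirical process changes by $o_P(\sqrt p)$. The mean of the summand changes by $-\lambda(u)'\theta+o(\|\theta\|)$ or by $-2f(0)\lambda(u)'\beta+o(\|\beta\|)$, uniformly in $u$. The summands are odd in $u$, so (ii) follows.

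If $\|u-v\|\le\varepsilon$, the signs of $u'X$ and $v'X$ differ with probability at most $\omega(\sqrt\varepsilon)+\varepsilon$. So (A.1) handles the sign terms in (iii). For the linear terms it suffices that $\lambda$ have a modulus of continuity independent of $p$. For $\mu$ this follows from the Cauchy–Schwarz inequality. For $p_u(0)$ it follows from (C4) and
$$P(|v'X|\le t)\le P(|u'X|\le t+\sqrt\varepsilon)+\varepsilon,$$
on taking $t$ small and then $\varepsilon$ much smaller. □

**PROOF OF LEMMA 3.1.** Fix $L$ and $\delta\in(0,1)$. We first show that $\{R(a):\|a\|\le L\}$ has a $\delta$-net of size $e^{o(p)}$.

We have $\|\nabla\chi\|\le1$. The Jacobian of $R$ is $-M_a+a\nabla\chi(a)'$, where
$$M_a=E\{(XX'-I)\cos(a'X)\}.$$
The matrix $M_a$ has operator norm at most 2. By (C1), its Frobenius norm satisfies
$$\|M_a\|_F^2=E\{(X'M_aX-\operatorname{tr}M_a)\cos(a'X)\}=o(p),$$
uniformly in $a\in R^p$.

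Fix $\tau>0$, and let $a^*$ have the law $P_a=N(a,\tau I/p)$. By the Gaussian Poincaré inequality,
$$E\|R(a^*)-ER(a^*)\|^2\le\frac\tau p\{o(p)+2(L^2+\tau)\}=o(1).$$
Put $\chi_\tau(a)=E\{\cos(a'X)e^{-\tau\|X\|^2/(2p)}\}$. Gaussian integration by parts gives
$$ER(a^*)=(1+\tau/p)\nabla\chi_\tau(a)+a\chi_\tau(a).$$
By (C1), $e^{-\tau\|X\|^2/(2p)}\to e^{-\tau/2}$ in $L_2$. Also $\|E\{Xh(X)\}\|^2\le Eh^2$ for every $h$. Therefore
$$E\|R(a^*)-e^{-\tau/2}R(a)\|^2\to0,$$
uniformly for $\|a\|\le L$.

Suppose that $R(a_1),\dots,R(a_N)$ are $\delta$-separated, with $\|a_j\|\le L$. The sets
$$E_j=\{a:\|e^{\tau/2}R(a)-R(a_j)\|<\delta/2\}$$
are disjoint, and $P_{a_j}(E_j)\ge\frac12$ for large $p$. The Cauchy–Schwarz inequality gives $\frac14\le P_0(E_j)e^{pL^2/\tau}$. Hence $N\le4e^{pL^2/\tau}$. Since $\tau$ is arbitrary, $\log N=o(p)$.

Now let $\mathcal N$ be a $\delta^2$-net of this kind. Its elements have norm at most $1+L$. For a uniform unit vector $z$ of a hyperplane,
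$$P\big(\max_{b\in\mathcal N}|z'b|>\delta\big)\le2|\mathcal N|e^{-cp\delta^2/(1+L)^2}\to0 .$$
Outside this event, $|z'R(a)|\le2\delta$ for all $\|a\|\le L$.

Given a unit vector $u$, start with the subspace $F=\{0\}$, and let $r$ denote the component of $u$ orthogonal to $F$. As long as some $b\in\mathcal N$ has $|r'b|>\delta^2$, add $b$ to $F$. Each step lowers $\|r\|^2$ by at least $\delta^4/(1+L)^2$, so the number of steps is bounded independently of $p$. At the end, $|r'R(a)|\le2\delta^2$ for all $\|a\|\le L$.

Only $e^{o(p)}$ subspaces $F$ can occur. Let $\mathcal M$ be the union of $\delta^2$-nets of their open unit balls, each of bounded size. Choose $m$ in the net of $F$ within $\delta^2$ of $u-r$. If $\|r\|\ge\delta$, take $z=r/\|r\|$. Otherwise take any unit vector $z\perp m$ with $\sup_{\|a\|\le L}|z'R(a)|\le2\delta$; one exists by the preceding paragraph. In both cases $z$ obeys this bound and $\|u-m-\rho z\|\le5\delta$. Letting $L\to\infty$ and $\delta\to0$ slowly enough proves (i) and (ii).

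For (iii), note that the gradient of $\chi(a)e^{\|a\|^2/2}$ is $R(a)e^{\|a\|^2/2}$. Let $a$ be a fixed linear combination of $b$ and $\tilde b$, and let $r$ be a fixed linear combination of $z$ and $\tilde z$. Integration along the segment from $a$ to $a+r$ gives
$$\chi(a+r)=\chi(a)e^{-\|r\|^2/2}+o(1).$$
This is the required statement about characteristic functions. □

**PROOF OF LEMMA 3.2.** It suffices to argue along subsequences on which $\rho$, $z'\tilde z$ and the relevant joint laws converge. By (C3), the limit laws of $u'X$ and $\tilde u'X$ have no atom at zero. By (C2), linear terms are uniformly integrable. Lemma 3.1(iii) therefore allows us, in the expectations below, to replace $z'X$ and $\tilde z'X$ by normal variables independent of the projections orthogonal to them.

Write a unit vector $b$ as $b^\perp+(b'z)z$. This replacement gives $z'\mu_m=o(1)$ and
$$b'\mu(u)=(b^\perp)'\mu_m+c_mb'z+o(1).$$
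Hence $\mu(u)=\mu_m+c_mz+o(1)$.

For location, let $G$ be an independent standard normal variable. Then $u'X$ and $m'X+\rho G$ have the same limit law. Their densities are asymptotically equicontinuous at zero. For the first this is (C4). For the second it follows from Gaussian smoothing if $\lim\rho>0$, and from (C4) if $\rho\to0$. Hence $2p_u(0)=c_m/\rho+o(1)$, which proves the first formula.

For standard normal variables $G_1,G_2$ with correlation $q$,
$$E\operatorname{sgn}(y+G_1)\operatorname{sgn}(y+G_2)=(2\Phi(y)-1)^2+\frac2\pi\int_0^q\frac{e^{-y^2/(1+t)}}{\sqrt{1-t^2}}\,dt .$$
The second formula follows by substitution in
$$Eg_ug_{\tilde u}=E\operatorname{sgn}(u'X)\operatorname{sgn}(\tilde u'X)-\lambda(u)'\mu(\tilde u)-\lambda(\tilde u)'\mu(u)+\lambda(u)'\lambda(\tilde u).$$
For $k\ge2$, the coefficient of $q^k$ in $\xi_Y$ is $\pi/2$ times the mean square of the $k$th Hermite coefficient of $\operatorname{sgn}(Y+\cdot)$. The linear coefficient can be read from (3.1). □

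**PROOF OF LEMMA 4.1.** We follow the interpolation method of Chernozhukov, Chetverikov and Kato (2013). Truncate the functions at a level $M\to\infty$ with $M^3\sqrt{p/n}\to0$, and recenter them. The remainders have $k$th absolute moments at most $k!\,C^ke^{-cM}$. Bernstein's inequality and a union bound show that their contribution is $o_P(\sqrt p)$, for both processes.

Fix $\varepsilon>0$, put $\gamma=\sqrt p/\varepsilon$, and define
$$F(x)=\varphi\Big(-\frac1{\gamma\sqrt p}\log\sum_j\Big(\sum_ke^{\gamma x_{jk}}\Big)^{-1}\Big).$$
The argument of $\varphi$ is within $C\varepsilon$ of $p^{-1/2}\min_j\max_kx_{jk}$. By the chain rule, the absolute values of the third derivatives of $F$ sum to at most $C_\varepsilon\sqrt p$.

Write the truncated empirical array as a sum $\sum d_i$ of independent centered arrays with $\|d_i\|_\infty\le2M/\sqrt n$. Let $W$ be an independent Gaussian array with the same covariance, and put $W_t=\sqrt t\sum d_i+\sqrt{1-t}\,W$. Gaussian integration by parts gives
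$$\frac d{dt}EF(W_t)=\frac12\sum_i\big\{t^{-1/2}E\langle\nabla F(W_t),d_i\rangle-E\langle\nabla^2F(W_t),Ed_id_i'\rangle\big\}.$$
Expand the $i$th summand about $W_t-\sqrt t\,d_i$, which is independent of $d_i$. The terms of first and second order cancel, leaving $O(C_\varepsilon\sqrt p\,M^3n^{-3/2})$. The sum tends to zero. Now let $\varepsilon\to0$. □

**PROOF OF LEMMA 4.2.** For $\xi\in\Xi$, the squared increments of $H_\xi$ have mean at most $C\|z-\tilde z\|$. Dudley's bound gives

$$E\sup_{\|z-\tilde z\|\le\varepsilon}|H_\xi(z)-H_\xi(\tilde z)|\le C\sqrt{p\,\varepsilon\log(2/\varepsilon)},\qquad0<\varepsilon\le1.\tag{A.2}$$

The coefficients of degree above $N$ sum to at most $C\{\xi(1)-\xi(1-1/N)\}\le CN^{-1/2}$. Hence $\Xi$ is compact, and the truncations $\xi^N$ converge to $\xi$. By (A.2) and (P3), the functions $\xi\mapsto p^{-1/2}E\max H_\xi$ are equicontinuous and uniformly bounded on $\Xi$.

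In view of (P1), part (i) follows once we show that $Q(\xi^N)\uparrow Q(\xi)$ for $\xi\ne0$. Clearly $Q(\xi^N)$ is nondecreasing and at most $Q(\xi)$. Take near-minimizers $A_N$. By (4.1) and $\int1/A_N\ge1/A_N(0)$, the values $A_N(0)$ stay in a compact subset of $(0,\infty)$. By concavity, a subsequence converges locally uniformly on $[0,1)$ to the restriction of some $A\in\mathcal A$. Fatou's lemma gives $Q(\xi,A)\le\lim Q(\xi^N)$.

For (ii), first let $\xi$ be a polynomial without a linear term. Apply (P2) on the unit sphere of $v^\perp$. An independent uniform rotation of $v^\perp$ preserves the law of the field and makes each $z_j$ uniformly distributed. By Lemma 3.1(ii), the tuple can therefore be taken in $\mathcal T_v$ with probability tending to 1. Gaussian concentration converts this into the bound for the expectation.

In general, by compactness it suffices to consider a sequence $\xi_p\to\xi$. For fixed $N$ and $\delta>0$, the coefficients of $\xi_p$ eventually dominate those of $(1-\delta)(\xi^N-\xi'(0)q)$. Adding an independent centered field cannot lower an expected supremum. Let $N\to\infty$ and $\delta\to0$, and use the continuity of $Q$. □

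**PROOF OF LEMMA 4.3.** Direct evaluation gives the following values.

| $t$ | $B$ | $\Lambda$ | left side of (4.2) | right side of (4.2) |
|---|---|---|---|---|
| 0.950 | 0.17902 | 2.4094 | 1.6739 | 1.6714 |
| 0.951 | 0.17630 | 2.4143 | 1.6900 | 1.6917 |

So there is a root in between. With $y=\sqrt{1-t^2}$ we have $\Lambda(t)=t^{3/2}/\{(1-y)\sqrt y\}$, which increases in $t$ when $y<\frac13$. Hence $2.409<\Lambda<2.415$.

On $[0,t]$ define
$$\Psi(q)=\xi_0(q)-\int_0^q\int_0^sA_*(r)^{-2}\,dr\,ds .$$
The inner integral equals $s/\{\Lambda A_*(s)\}$. The definition of $\Lambda$ therefore gives $\Psi'(t)=0$, and (4.2) gives $\Psi(t)=0$. Also $\Psi(0)=\Psi'(0)=0$. Thus $\Psi''$ is orthogonal to linear functions on $[0,t]$, and it changes sign at least twice in $(0,t)$.

The sign of $\Psi''$ is that of $A_*-B$. A calculation gives
$$\frac{B''}B=\frac{3(1-2q^2)}{4q^2(1-q^2)^2}.$$
So a line meets the graph of $B$ at most three times, and our line meets it at $t$. Since $B(0+)=\infty$, the signs of $\Psi''$ on $(0,t)$ are exactly $-,+,-$.

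This has two consequences. First, $\Psi\le0$ on $[0,t]$. Second, $-\sigma\ge B'(t)$. As $B$ is concave on $[t,1]$, we conclude that $A_*\in\mathcal A$.

For any $A\in\mathcal A$,
$$\xi_0''A+\frac1A=\xi_0''A_*+\frac1{A_*}+(\xi_0''-A_*^{-2})(A-A_*)+\frac{(A-A_*)^2}{AA_*^2}.$$
The factor $\xi_0''-A_*^{-2}$ equals $\Psi''$ on $[0,t]$ and vanishes on $[t,1)$. We have
$$\int_0^t\Psi''A_*=0,\qquad\int_0^t\Psi''A=\int_0^t\Psi\,dA'\ge0 .$$
This proves (4.3). It also shows that $\int\xi_0''A_*=\int1/A_*$, which gives the formulas for $Q_0$.

Finally, the inequality between arithmetic and geometric means gives
$$Q_0\ge\int_0^1\sqrt{\xi_0''}\,dq=\frac\pi{\sqrt2}>2.221>\frac{11}{12}(2.415).$$
In the other direction,
$$Q_0=\frac1\sigma\log\frac\Lambda{B(t)}+\int_t^1\frac{dq}B\le1.12+2(1-t^2)^{1/4}t^{-1/2}<2.27<\Lambda .\qquad\square$$

**PROOF OF LEMMA 4.4.** Let $\nu=\nu_{A_*}/\Lambda$. This is a probability measure with a nondecreasing density on $(0,1)$. Put $\gamma(q)=2/(1+q)\in[1,2]$ and
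$$I_1=\int\frac{\nu(dq)}{\sqrt{1-q^2}},\qquad I_2=\int\frac{\gamma(q)\,\nu(dq)}{\sqrt{1-q^2}} .$$
By Lemma 4.3, $I_1=1+Q_0/\Lambda>2-\frac1{12}$. The measure $\nu$ is a mixture of uniform laws on intervals $[q,1]$. For such a law the second integral equals $2/\sqrt{1-q^2}$, so $I_2\ge2$.

Let $b=EU$, which we may assume positive. Using $A_*$ as a trial function and (3.1),
$$Q(\xi_Y)-Q_0\le\frac\Lambda2\Big\{2b-b^2-\int\frac{1-E(1-U)^{\gamma(q)}}{\sqrt{1-q^2}}\,\nu(dq)\Big\}.$$
For $1\le\gamma\le2$ we have $1-(1-U)^\gamma\ge U^2+\gamma(U-U^2)$. The integral is therefore at least
$$I_1EU^2+I_2(b-EU^2)\ge2b-\frac{EU^2}{12}\ge2b-b^2 .$$
This proves the first claim in (i).

For the second claim, let $c=EU/EY^2$. As a function of $Y^2$, $U$ is increasing and concave and vanishes at zero. So $U-cY^2$ changes sign once, from positive to negative, while $U+cY^2$ is increasing. Since $E(U-cY^2)=0$, it follows that $E(U^2-c^2Y^4)\le0$.

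For (ii), the derivative of $\xi_Y-\xi_Y'(0)q$ is
$$\frac{Ee^{-Y^2/(1+q)}}{\sqrt{1-q^2}}-Ee^{-Y^2}\ge(1-EY^2)\xi_0'(q)-EY^2 .$$
We may assume $EY^2<\frac13$. Integrate against $\nu_A$, and use (4.1) with $\xi_0(1)=\pi/2-1>\frac12$. This gives
$$Q(\xi_Y-\xi_Y'(0)q,A)\ge(1-3EY^2)\,Q(\xi_0,A)$$
for every $A\in\mathcal A$. □
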